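\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sk}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Converse to the Double Eigenvalue Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The counterexamples to Kippenhahn's Conjecture given by Laffey and by Lawrence are real symmetric pencils whose eigenvalues are double because they are obtained by squaring a skew-symmetric pencil. We ask whether every real counterexample with a square characteristic polynomial arises in this way. Let $L=xH+yK$ be real symmetric of order $2n$, with characteristic polynomial $g^2$ and $g$ square-free. We prove that $L$ commutes with a non-zero skew-symmetric matrix polynomial of degree at most $\lfloor (n-1)/2\rfloor$ whose square is a polynomial in $x$, $y$ and $L$. The bound is sharp for every $n\ge4$. For $n\ge6$ and general hyperbolic $g$, real counterexamples exist but none comes from squaring a pencil. In order eight we give a normal form for all real counterexamples, apart from those whose spectrum is constant on a circle after an affine change. If the eigenvalues do not cross and are not always symmetric about their mean, a real counterexample of order eight comes from squaring exactly when its lowest eigenplane is orientable. Finally, $2\times2$ matrices suffice in the Quantum Kippenhahn Theorem for every real counterexample with $g$ irreducible.
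\end{abstract}

\section{Introduction}

The feasible region of a semidefinite program is described by a linear pencil of hermitian matrices, and its boundary lies in the zero set of the determinant of that pencil. A repeated factor in the determinant makes smooth boundary points look singular. The obvious source of a repeated factor is a repeated diagonal block, and in 1951 Kippenhahn proposed that a repeated factor always forces a decomposition into blocks. We are concerned with the following case of his conjecture.

\begin{conj}[Kippenhahn \cite{kip}]
Let $H$ and $K$ be hermitian $2n\times2n$ matrices. If $\det(zI-xH-yK)$ is the square of a polynomial, then $H$ and $K$ do not generate $M_{2n}(\C)$.
\end{conj}

Kippenhahn \cite{kip} and Shapiro \cite{shapiro} proved that if the minimal polynomial of $xH+yK$ has degree at most three, then $H$ and $K$ split simultaneously into blocks of order at most three. In 1983 Laffey \cite{laffey} gave a counterexample of order eight. Li, Spitkovsky and Shukla \cite{li} found irreducible pairs of order six in which only one factor of the determinant is repeated. Lawrence \cite{burnside,lawrence} constructed families of counterexamples of every even order from eight on. Recent work of Stessin \cite{stessin} and of Stessin and Yang \cite{sy} studies conditions under which a pair with a repeated factor does split.

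The counterexamples of Laffey and Lawrence are all real, and their eigenvalues are double for the same reason.

\begin{lemma}[Double eigenvalue lemma {\cite[Lemma 1]{lawrence}}]\label{lem:double}
Let $A$ and $B$ be real skew-symmetric matrices with $B^2=-I$, and put $H=A^2$ and $K=AB+BA$. Then every eigenvalue of $xH+yK$ has even multiplicity, for all real $x$ and $y$.
\end{lemma}

The lemma rests on the identity
\begin{equation}\label{eq:laffey}
(xA+yB)^2=x(xH+yK)-y^2I .
\end{equation}
Our question is whether it has a converse. \emph{If a real symmetric pencil has only double eigenvalues, must it have a skew-symmetric square root?} A single real symmetric matrix has a repeated eigenvalue exactly when it commutes with a non-zero skew-symmetric matrix, as Lax observed \cite{lax}. The issue is how simply such a matrix can depend on $x$ and $y$.

\subsection{Main results}

Throughout, $H$ and $K$ are real symmetric matrices of order $2n$, and $L=xH+yK$.

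\begin{defn}[Doubled and regular pairs]
Suppose that $\det(zI-L)=g^2$, where $g\in\R[x,y,z]$ is monic in $z$. The pair $(H,K)$ is \emph{doubled} if $g$ is square-free. It is \emph{regular} if $g$ has $n$ distinct roots $\lambda_1<\dots<\lambda_n$ for every real $(x,y)\ne0$. It is a \emph{real counterexample} if $H$ and $K$ generate $M_{2n}(\C)$.
\end{defn}

An \emph{affine change} replaces $(H,K)$ by another pair which, together with $I$, spans the same real space. This amounts to an invertible linear substitution in $(x,y)$ and the addition of a linear form times $I$ to $L$.

\begin{defn}[Laffey pair and skew root]
A \emph{Laffey pair} is a pair which has the form in Lemma \ref{lem:double} after an affine change. A \emph{skew root of degree $m$} of $(H,K)$ is a non-zero skew-symmetric matrix $S$, whose entries are real forms of degree $m$ in $x,y$, such that
\[
SL=LS\qquad\text{and}\qquad S^2=-q(x,y,L)
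\]
for some real form $q(x,y,z)$ of degree $2m$. We write $\mu$ for the least degree of a skew root.
\end{defn}

Affine changes preserve $\mu$. A real counterexample has $\mu\ge1$, and by \eqref{eq:laffey} a Laffey pair has $\mu\le1$. Our first result is that skew roots always exist.

\begin{theorem}[Converse of the double eigenvalue lemma]\label{thm:root}
Every doubled pair of order $2n$ has a skew root of degree at most $\lfloor(n-1)/2\rfloor$.
\end{theorem}

The finer results depend on topology. For a regular pair, the eigenplane $E_i$ of $\lambda_i$ forms a bundle over the circle $x^2+y^2=1$. Put $w_i=1$ if this bundle is orientable and $w_i=-1$ otherwise. Since $E_i(-x,-y)=E_{n+1-i}(x,y)$, we have $w_i=w_{n+1-i}$. When $n=2k+1$ we also put
\[
\sigma=(-w_k)(-w_{k-2})(-w_{k-4})\cdots,
\]
the product running over positive indices.

Call a real form $g$, monic in $z$, \emph{admissible} if it has distinct real roots for every real $(x,y)\neq0$ and defines a smooth complex projective curve. Admissible forms of degree $n$ make up a non-empty open set. Examples are obtained by perturbing a product of concentric circles, multiplied by $z$ if $n$ is odd.

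\begin{theorem}[Sharpness]\label{thm:sharp}
Let $g$ be admissible of degree $n\ge4$.
\begin{enumerate}
\item Choose signs $w_1,\dots,w_{\lfloor n/2\rfloor}$, with product $1$ if $n$ is even. There is a real counterexample with characteristic polynomial $g^2$ and these signs.
\item Suppose that $g$ lies outside a certain proper algebraic subset. Then every real counterexample with characteristic polynomial $g^2$ has
\[
\mu=\begin{cases}(n-2)/2& n\text{ even},\\ (n-3)/2& n\text{ odd and }\sigma=-1,\\ (n-1)/2& n\text{ odd and }\sigma=1.\end{cases}
\]
\end{enumerate}
In particular the bound in Theorem \ref{thm:root} is attained for every $n\ge4$. For $n\ge6$ and $g$ as in part 2, no real counterexample is a Laffey pair.
\end{theorem}

In the two smallest orders we can say more, with no smoothness assumption.

\begin{theorem}[Normal form in order eight]\label{thm:eight}
Let $(H,K)$ be a real counterexample of order eight. After an affine change, at least one of the following holds.
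\begin{enumerate}
\item[(a)] $H$ is invertible, and there are real skew-symmetric matrices $J$ and $Z$ with
\begin{equation}\label{eq:normal}
J^2=-I,\qquad JH=HJ,\qquad JZ=-ZJ,\qquad K=(I+Z)H^{-1}(I-Z).
\end{equation}
\item[(b)] The eigenvalues of $L$ are constant on the unit circle, and $L$ commutes with a real skew-symmetric pencil whose square is $-(x^2+y^2)I$.
\end{enumerate}
Conversely, in every even order, \eqref{eq:normal} implies that $\det(zI-L)$ is a square.
\end{theorem}

\begin{theorem}[Orientation criteria]\label{thm:orient}
Let $(H,K)$ be a regular real counterexample.
\begin{enumerate}
\item Suppose that the order is eight. If $E_1$ is not orientable, then $(H,K)$ is not a Laffey pair. If $E_1$ is orientable, and for some $(x,y)$ the eigenvalues of $L$ are not symmetric about their mean, then $(H,K)$ is a Laffey pair.
\item Suppose that the order is ten. Then $\mu=1$ if $E_2$ is orientable, and $\mu=2$ otherwise.
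\end{enumerate}
\end{theorem}

By Theorem \ref{thm:sharp}, both orientation types occur over every admissible quartic and quintic. Example \ref{ex:new} gives explicit counterexamples of order eight which are not Laffey pairs.

Several of our tools come from the theory of determinantal representations. Self-dual lattices for trace forms were used by Bender \cite{bender} and Hanselka \cite{hanselka} to construct symmetric matrices with a given characteristic polynomial. We apply them to the skew-symmetric matrices commuting with a given pencil. The construction of pencils from bundles on their curves is due to Vinnikov \cite{vinnikov}, and in higher rank to Ball and Vinnikov \cite{bv}. Lemma \ref{lem:parity} is related to the parity of theta characteristics studied by Atiyah \cite{atiyah} and Mumford \cite{mumford}. For a smooth quartic, the conics in Section \ref{sec:class} form one of its classical systems of contact conics.

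\subsection{Quantisation}

Klep and Vol\v ci\v c \cite{kv} proved that Kippenhahn's Conjecture becomes true for matrix variables. If $H$ and $K$ generate the full matrix algebra, then $X\otimes H+Y\otimes K$ has a simple eigenvalue for some hermitian $X$ and $Y$. By \cite[Corollary 4.6]{dkmv}, size $6n$ suffices. Lawrence \cite{lawrence} found $2\times2$ matrices which work for several particular counterexamples, and asked whether this size is always enough. Skew roots lead to a short proof that it is enough in the following case.

\begin{theorem}[Quantisation of real counterexamples]\label{thm:quant}
Let $(H,K)$ be a real counterexample with $g$ irreducible over $\C$. Then $X\otimes H+Y\otimes K$ has $4n$ distinct eigenvalues for almost all real symmetric $2\times2$ matrices $X$ and $Y$.
\end{theorem}

Theorem \ref{thm:root} is proven in Section \ref{sec:root}. Sections \ref{sec:orient} and \ref{sec:eight} contain the proofs of Theorems \ref{thm:eight} and \ref{thm:orient}. Theorem \ref{thm:sharp} is proven in Section \ref{sec:curve}, and Theorem \ref{thm:quant} in Section \ref{sec:quant}.

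\section{Construction of skew roots}\label{sec:root}

In this section $(H,K)$ is a doubled pair. Our approach is to put a bilinear form on the skew-symmetric matrices commuting with $L$, and to find a module of such matrices on which this form is unimodular. The degrees of a basis are then symmetric about $(n-1)/2$.

\subsection{The bilinear form}

Let $\OO$ be the completed local ring at a closed point of the projective line over $\R$. Thus $\OO\cong\R[[t]]$ at a real point and $\OO\cong\C[[t]]$ at a pair of conjugate points. When working over $\OO$ we set one of $x,y$ equal to $1$. Let $\F$ be the fraction field of $\OO$, or else $\R(x,y)$. Write $\Sk_\F$ and $\Sk_\OO$ for the skew-symmetric matrices over $\F$ and over $\OO$ which commute with $L$.

Real symmetric matrices are diagonalisable, so $g(L)=0$, and $g$ is the minimal polynomial of $L$. Over the algebraic closure of $\F$, the matrix $L$ therefore has $n$ eigenplanes, which are mutually orthogonal and non-degenerate for the form $u^Tv$. Let $P_i$ be the projection onto the $i$th plane. The skew maps of that plane are the multiples of one matrix $J_i$ with $J_i^2=-P_i$. Hence $\Sk_\F$ has dimension $n$. For $S=\sum s_iJ_i$ and $T=\sum t_iJ_i$ in $\Sk_\F$ we have
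\[
ST=-f(L)
\]
for a unique $f\in\F[z]$ of degree less than $n$. Define a non-degenerate symmetric form by
\begin{equation}\label{eq:form}
\langle S,T\rangle=-\tfrac12\tr\big(ST\,g_z(L)^{-1}\big)=\sum_i\frac{s_it_i}{g_z(\lambda_i)},
\end{equation}
where $g_z=\partial g/\partial z$. By Lagrange interpolation, this is the coefficient of $z^{n-1}$ in $f$.

Let $R$ be $\OO$ or $\R[x,y]$. The \emph{Euler form} on $R[z]/(g)$ sends $(f_1,f_2)$ to the coefficient of $z^{n-1}$ in the remainder of $f_1f_2$ modulo $g$. Its Gram matrix in the basis $1,z,\dots,z^{n-1}$ has ones on the antidiagonal and zeros above it, so the form is unimodular. It follows that
\begin{equation}\label{eq:euler}
ST\in R[L]\quad\Longleftrightarrow\quad\langle S,L^jT\rangle\in R\ \text{ for all }j\ge0 .
\end{equation}

\subsection{Self-dual lattices}

For an $\OO$-lattice $N$ in $\Sk_\F$, put $N^\vee=\{S:\langle S,N\rangle\subseteq\OO\}$. We call $N$ \emph{integral} if $N\subseteq N^\vee$, and \emph{stable} if $LN\subseteq N$.

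\begin{lemma}[Local self-duality]\label{lem:local}
There is a stable lattice $N\subseteq\Sk_\OO$ with $N=N^\vee$. If the pair is regular, $N$ can be chosen to contain any given skew root.
\end{lemma}

\begin{proof}
The case $\OO=\R[[t]]$: by Rellich's theorem \cite[Chapter II, \S6]{kato}, $L$ has a real analytic orthonormal eigenbasis near the point. There are $n$ distinct eigenvalue germs, each occurring twice, so the $J_i$ may be taken real analytic. Put $J=\sum J_i$ and $N=\OO[L]J$. Since $J^2=-I$, the form on $N$ is the Euler form, so $N=N^\vee$. If the pair is regular then each $P_i$ lies in $\OO[L]$, and so $N=\Sk_\OO$.

The case $\OO=\C[[t]]$: we first show that $\Sk_\OO^\vee\subseteq\Sk_\OO$. Write $(g(u)-g(v))/(u-v)=\sum c_{jk}u^jv^k$. For a skew-symmetric matrix $X$ over $\OO$, the matrix
\[
X'=\sum c_{jk}L^jXL^k=\sum_i g_z(\lambda_i)P_iXP_i
\]
lies in $\Sk_\OO$, and $\langle X',S\rangle=-\frac12\tr(XS)$ for $S\in\Sk_\F$. If $S\in\Sk_\OO^\vee$, then this trace lies in $\OO$ for every $X$, and so $S\in\Sk_\OO$.

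Thus $\Sk_\OO^\vee$ is stable and integral. By \eqref{eq:euler}, so is $\Sk_\OO^\vee+\OO[L]S$ for any skew root $S$. Let $N$ be a maximal stable integral lattice containing $\Sk_\OO^\vee$, and containing the given skew root if there is one. Then $N\subseteq N^\vee\subseteq\Sk_\OO$.

By Hensel's lemma, $\OO[z]/(g)$ is a product of local rings with residue field $\C$. The corresponding idempotents split $\OO^{2n}$, $N$ and $N^\vee$ orthogonally. Fix one factor $\Lambda$, with maximal ideal $\mathfrak m$, and let $\Gamma$ be the corresponding summand of $N^\vee/N$. We show that the length of $\Gamma$ is at most one and is even.

The module $\Gamma$ carries a symmetric form with values in $\F/\OO$. By maximality of $N$, this form does not vanish identically on any non-zero submodule. If $\mathfrak m\Gamma\neq0$, it would vanish on the last non-zero term of the chain $\mathfrak m^j\Gamma$. So $\mathfrak m\Gamma=0$, every complex subspace of $\Gamma$ is a submodule, and the form has values in $t^{-1}\OO/\OO\cong\C$. A complex quadratic form in two or more variables has a non-trivial zero. Hence $\Gamma$ has length at most one.

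The length of $\Gamma$ is the valuation of the Gram determinant of the corresponding summand of $N$. Its parity may be computed in any basis over $\F$. The algebra $\Lambda_\F=\Lambda\otimes\F$ is a product of fields, with trace $\Tr$ and norm $\Nm$ over $\F$. In a fixed basis, the form $\Tr(cuv)$ on $\Lambda_\F$ has determinant $\Nm(c)\Delta$, where $\Delta$ does not depend on $c$.

The corresponding summand of $\F^{2n}$ is free of rank two over $\Lambda_\F$. On it, $u^Tv$ is the trace of a symmetric $\Lambda_\F$-bilinear form, which we diagonalise as $\diag(a,b)$. The skew maps commuting with $L$ are then the $\Lambda_\F$-multiples of $\left(\begin{smallmatrix}0&-b\\a&0\end{smallmatrix}\right)$, whose square is $-ab$. Therefore the form $u^Tv$, the Euler form, and the form \eqref{eq:form} have, on the summands belonging to $\Lambda$, the respective determinants
\[
\Nm(ab)\Delta^2,\qquad \Nm(g_z)^{-1}\Delta,\qquad \Nm(ab)\Nm(g_z)^{-1}\Delta .
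\]
The first two forms have unimodular lattices, so their determinants have even valuation. Hence so does the third. We conclude that $\Gamma=0$.
\end{proof}

\begin{prop}[Self-dual basis]\label{prop:basis}
There are real skew-symmetric matrices $S_1,\dots,S_n$ commuting with $L$, homogeneous in $x,y$ of degrees $0\le m_1\le\dots\le m_n$, with the following properties.
\begin{enumerate}
\item The module $N=\bigoplus\R[x,y]S_i$ satisfies $LN\subseteq N$.
\item The matrix $G=(\langle S_i,S_j\rangle)$ has polynomial entries and non-zero constant determinant.
\item The product of any two elements of $N$ lies in $\R[x,y,L]$.
\item $m_i+m_{n+1-i}=n-1$ for every $i$.
\end{enumerate}
If the pair is regular, $N$ can be chosen to contain any given skew root.
\end{prop}

\begin{proof}
The form is non-degenerate, so $\Sk_\OO$ is already self-dual at all but finitely many points. At the remaining points, take the lattice from Lemma \ref{lem:local}. These lattices define a locally free subsheaf of rank $n$ of the sheaf of skew-symmetric matrices on the projective line. By Grothendieck's splitting theorem, which holds over any field, this subsheaf is a sum of line bundles, say of degrees $-m_i$. The inclusion of the $i$th summand is a matrix $S_i$ of forms of degree $m_i$. A homogeneous matrix belongs to $N$ exactly when it belongs to every local lattice. This gives part 1 and the final assertion.

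The entries of $G$ have no poles and $\det G$ has no zeros on the complex projective line, which gives part 2. Part 3 follows from \eqref{eq:euler}. Finally, $G_{ij}$ has degree $m_i+m_j-(n-1)$. In a non-zero term of $\det G$, the degrees of the factors are non-negative and sum to zero. So the list $(m_i)$ is a permutation of the list $(n-1-m_i)$, which is part 4.
\end{proof}

The matrix $S_1$ is a skew root, and $2m_1\le n-1$. This proves Theorem \ref{thm:root}.

\section{Orientation of the eigenplanes}\label{sec:orient}

An invertible skew map of a Euclidean space determines an orientation, namely the one in which its Pfaffian is positive. This rule is compatible with orthogonal sums.

\begin{lemma}[Orientation of Laffey pairs]\label{lem:laffeyor}
A regular Laffey pair with $n\ge2$ has $w_1=w_n=(-1)^n$, and $w_i=1$ for $1<i<n$.
\end{lemma}

\begin{proof}
Affine changes preserve the $w_i$, so we may use $S=xA+yB$ from \eqref{eq:laffey}. On $E_i$ the matrix $S^2$ is the scalar $xλ_i-y^2$, which cannot be positive. Hence $S$ is invertible on $E_1,\dots,E_{n-1}$ when $x\ge0$, and on $E_2,\dots,E_n$ when $x\le0$. So $S$ orients each $E_i$ with $1<i<n$ over the whole circle.

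On the half circle $x\le0$, orient $E_n$ by $S$. On the half circle $x\ge0$, orient $E_1,\dots,E_{n-1}$ by $S$, and orient $E_n$ so that $\bigoplus E_i$ has the orientation given by $B$. At $(0,1)$ we have $S=B$, and the two orientations of $E_n$ agree. At $(0,-1)$ we have $S=-B$, and they differ by $(-1)^n$.
\end{proof}

\begin{lemma}[Parity lemma]\label{lem:parity}
Let $(H,K)$ be regular with $n=2k+1$, and let $N$ be as in Proposition \ref{prop:basis}. Let
\[
h=\sum_{m_i<k}(k-m_i)
\]
be the dimension of the part of $N$ of degree $k-1$. Then $(-1)^h=\sigma$.
\end{lemma}

\begin{proof}
Put $d_i=m_i-k$ and $\epsilon=\diag((-1)^{d_i})$. The entry $G_{ij}$ has degree $d_i+d_j$. So $G(-v)=\epsilon G(v)\epsilon$, and $G(v)$ is invertible for every $v\in\R^2$, including $v=0$.

For $v\ne0$, the matrices $S_i(v)$ form a basis of the skew matrices commuting with $L(v)$, since their Gram matrix is invertible. We use this basis to identify that space with $\R^n$. By \eqref{eq:form} it is the orthogonal sum of the lines $\R J_i$, on which the form has sign $(-1)^{n-i}$. Let $W(v)$ be the sum of the lines with $i\equiv k\pmod2$. This is a maximal definite subspace of its sign. It has even dimension, as it omits the middle index $k+1$.

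The same matrices commute with $L(v)$ and with $L(-v)$. In our coordinates this identification is $(-1)^k\epsilon$. Carry an orientation of $W(v)$ along a half circle to $W(-v)$, and return to $W(v)$ by this identification. We compute the resulting sign in two ways.

First, the operation exchanges the lines with indices $i$ and $n+1-i$, and its square acts on them by $w_i$. Its determinant on their sum is $-w_i$. So the sign is $\sigma$.

Second, the maximal definite subspaces of a given sign form a contractible set at each point of $\R^2$. We may therefore replace the half circle by the segment from $v$ to $-v$, and use any continuous family of such subspaces along it. Choose the family so that $W(-sv)=\epsilon W(sv)$ for $0\le s\le1$. As $\dim W$ is even, the sign is then the determinant of $\epsilon$ on $W(0)$.

The form $G(0)$ pairs only coordinates with $d_i+d_j=0$. It is the orthogonal sum of a block with $d_i=0$, on which $\epsilon=1$, and of split blocks with $d_i=\pm d$, on which $\epsilon=(-1)^d$. We can take $W(0)$ to be a sum of subspaces of these blocks, and it then occupies half of each split block. Hence the determinant is $\prod_{d_i<0}(-1)^{d_i}=(-1)^h$.
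\end{proof}

\begin{lemma}[Linear skew roots]\label{lem:linear}
Let $(H,K)$ be a doubled real counterexample with $n\ge4$.
\begin{enumerate}
\item A skew root of degree one does not vanish at any real $(x,y)\ne0$.
\item Suppose that $m_1=m_2=1$, and write $S_iS_j=-q_{ij}(x,y,L)$ for $i,j\le2$, with $q_{ij}$ quadratic. Then $n=4$, and $q_{11}q_{22}-q_{12}^2$ is a non-zero constant multiple of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
A linear skew root with a real zero is a linear form times a constant skew-symmetric matrix. This matrix commutes with $H$ and $K$, which is impossible. This proves part 1.

The quartic $q_{11}q_{22}-q_{12}^2$ annihilates $L$, so it is divisible by $g$. It remains to show that it is not zero. If it were, unique factorisation would give $q_{ij}=cf_if_j$, where $c$ is a form and $f_1,f_2$ are forms of the same degree, zero or one. Some non-trivial combination $t_1f_1+t_2f_2$ is then zero or a linear form in $x,y$ alone. At some real $(x,y)\ne0$, the skew-symmetric matrix $t_1S_1+t_2S_2$ therefore has square zero, and so vanishes. This contradicts part 1.
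\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orient}, part 2]
Choose $N$ to contain a skew root of least degree, so that $\mu=m_1\in\{1,2\}$. Lemma \ref{lem:linear} gives $m_2\ge2$. Thus $h=1$ if $\mu=1$, and $h=0$ if $\mu=2$. By Lemma \ref{lem:parity}, $(-1)^h=-w_2$.
\end{proof}

\section{The counterexamples of order eight}\label{sec:eight}

\subsection{A second double eigenvalue lemma}

\begin{lemma}\label{lem:second}
Let $H$ and $K$ be real symmetric of order $2n$. There is a real skew-symmetric pencil $S$ with
\begin{equation}\label{eq:second}
SL=LS,\qquad L^2+S^2=4xy\,I
\end{equation}
if and only if $H$ is invertible and \eqref{eq:normal} holds for some real skew-symmetric $J$ and $Z$. In that case $\det(zI-L)$ is a square.
\end{lemma}

\begin{proof}
Write $S=xA+yB$, and form the hermitian matrices $M_1=H+iA$ and $M_2=K+iB$. With a bar denoting entrywise conjugation, \eqref{eq:second} is equivalent to
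\begin{equation}\label{eq:M}
M_1\bar M_1=0,\qquad M_2\bar M_2=0,\qquad M_1\bar M_2+M_2\bar M_1=4I .
\end{equation}

Assume \eqref{eq:normal}. The hermitian projection $P=\frac12(I+iJ)$ commutes with $H$, and satisfies $\bar P=I-P$ and $PZ=Z\bar P$. Put
\[
M_1=2PH,\qquad M_2=2(I+Z)\bar PH^{-1}(I-Z).
\]
These are hermitian, with real parts $H$ and $K$. The first two equations of \eqref{eq:M} hold because $P$ commutes with $H$ and $Z^2$. The third holds because $M_1\bar M_2=4P(I-Z)$ and $M_2\bar M_1=4(I+Z)\bar P$.

Conversely, assume \eqref{eq:M}. The first two equations give $\operatorname{rank}M_j\le n$, and the third forces equality. The ranges of $M_1$ and $\bar M_1$ are orthogonal, so $H=\frac12(M_1+\bar M_1)$ is invertible. The first equation says that $HA=AH$ and $A^2=-H^2$. So $J=AH^{-1}$ is skew-symmetric, commutes with $H$, and has square $-I$. With $P$ as above we have $M_1=2PH$, and the third equation becomes
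\[
HP\bar M_2+M_2\bar PH=2I .
\]
Multiplying on both sides by $\bar P$ gives $\bar PM_2\bar P=2H^{-1}\bar P$. Put $Y=\frac12PM_2\bar PH$. Multiplying by $P$ on the left and $\bar P$ on the right gives $Y^T+Y=0$. Since $M_2$ has rank $n$, the Schur complement of its corner $\bar PM_2\bar P$ vanishes, and so
\[
M_2=2(\bar P+Y)H^{-1}(\bar P+Y)^*.
\]
The matrix $Z=Y+\bar Y$ is real and skew-symmetric. It anticommutes with $iJ=P-\bar P$, and $\bar P+Y=(I+Z)\bar P$. Taking the real part of $M_2$ gives \eqref{eq:normal}.

Finally, \eqref{eq:second} shows that $S$ is invertible when $xy<0$. On this open set every eigenspace of $L$ has even dimension. Hence every irreducible factor of $\det(zI-L)$ has even exponent.
\end{proof}

\subsection{The classification}\label{sec:class}

Let $(H,K)$ be a real counterexample of order eight. If $g$ had a repeated factor, the minimal polynomial of $L$ would have degree at most three, contradicting the theorem of Kippenhahn and Shapiro stated in the Introduction. So the pair is doubled. Since $m_1\ge1$, the degrees in Proposition \ref{prop:basis} are $1,1,2,2$.

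Let $Q=(q_{ij})$ be the $2\times2$ matrix from Lemma \ref{lem:linear}, and let $a$ be its coefficient of $z^2$. Then
\[
\det Q=(\det a)\,g,\qquad \det a\ne0 .
\]
For non-zero $t\in\R^2$, the skew root $t_1S_1+t_2S_2$ has square $-q_t(x,y,L)$, where
\[
q_t=t^TQt=a_tz^2+b_t(x,y)z+c_t(x,y).
\]
In particular $q_t\ge0$ at every eigenvalue of $L$. Put $D_t=b_t^2-4a_tc_t$, a quadratic form in $x,y$.

Call $t$ \emph{good} if $a_t>0$ and $D_t$ is indefinite. For a good $t$, scaling and an affine change bring $q_t$ to the form $z^2-4xy$. Lemma \ref{lem:second} then gives alternative (a) of Theorem \ref{thm:eight}.

Wherever the four eigenvalues are distinct we have $Q(\lambda_i)=u_iu_i^T$, where $u_i\in\R^2$ lists the coefficients of $J_i$ in $S_1$ and $S_2$. Here $u_i\ne0$, because $\lambda_i$ is a simple root of $\det Q$. If $a$ were negative definite, then $Q$ would be negative definite for $z>\lambda_4$, forcing $u_4=0$. So $a$ is positive definite or indefinite.

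\begin{lemma}[The definite case]\label{lem:def}
If $a$ is positive definite, then a good $t$ exists. If in addition the pair is regular, then $w_1=-1$.
\end{lemma}

\begin{proof}
Where the eigenvalues are distinct, $Q$ is indefinite for $\lambda_3<z<\lambda_4$. It is positive definite for $\lambda_2<z<\lambda_3$, since there $\det Q>0$, and $Q(\lambda_2)$ has positive trace. The first fact gives a non-empty open set $\Omega$ of vectors $t$ for which $D_t$ takes a positive value.

No $D_t$ is positive definite. Otherwise $q_t$ would be negative at $z_t=-b_t/2a_t$ for all $(x,y)\ne0$, so $z_t$ would never be an eigenvalue. The number of eigenvalues below $z_t$ would then be constant on the circle. Replacing $(x,y)$ by $(-x,-y)$ shows that it equals the number above. So $\lambda_2<z_t<\lambda_3$, and at a point with distinct eigenvalues this contradicts the positivity of $Q$.

Suppose that no $t$ is good. Then for $t\in\Omega$ the form $D_t$ has rank one, and the conic $q_t=0$ has a single singular point $p_t$, which is real and depends smoothly on $t$. Differentiating $q_t(p_t)=0$ with respect to $t$ gives $Q(p_t)t=0$. Computing $\det Q$ in a basis that begins with $t$, we see that $p_t$ is a singular point of the curve $g=0$. This curve is reduced, so $p_t$ is locally a constant point $(x_0:y_0:z_0)$. All the $q_{ij}$ are then singular there, so $g$ vanishes there to order four. Thus $(x_0,y_0)\ne0$ and $L(x_0,y_0)=z_0I$. It follows that $H$ and $K$ commute, a contradiction.

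Now let the pair be regular. The vectors $u_1$ and $u_4$ are always independent. Indeed, if $t\ne0$ were orthogonal to both, then $q_t=a_t(z-\lambda_1)(z-\lambda_4)$ would be negative at $\lambda_2$. If $E_4$ were orientable, we could choose $u_4(v)$ continuously on the circle, with $u_1(v)=\pm u_4(-v)$. Then $\det(u_4(-v),u_4(v))$ would be an odd continuous function on the circle without zeros. This is impossible, so $w_1=w_4=-1$.
\end{proof}

\begin{lemma}[The indefinite case]\label{lem:indef}
Suppose that $a$ is indefinite. Then either $(H,K)$ is a Laffey pair, or the eigenvalues of $L$ are symmetric about their mean for all $(x,y)$. Moreover, either a good $t$ exists, or alternative (b) of Theorem \ref{thm:eight} holds.
\end{lemma}

\begin{proof}
Replace $S_1,S_2$ by linear combinations so that $a_{11}=a_{22}=0$ and $a_{12}=1$. Write $q_{jj}=b_j(x,y)z+c_j(x,y)$. By Lemma \ref{lem:linear}, we have $c_j>0$ at every non-zero real point where $b_j=0$.

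Case 1: some $b_j$ is non-zero, say $b_1$. After a linear substitution, $b_1=-x$ and $c_1=y^2+x\ell$ with $\ell$ linear. Then $S_1^2=x(L-\ell I)-y^2I$, and comparing coefficients shows that $(H,K)$ is a Laffey pair. For $t=(1,s)$ we have $a_t=2s$, $D_t(1,0)=1+O(s)$ and $D_t(0,1)=-8s+O(s^2)$. So $t$ is good for small $s>0$.

Case 2: $b_1=b_2=0$. Then $c_1$ and $c_2$ are positive definite. After shifting $z$ by a linear form, $q_{12}=z^2-r(x,y)$ and
\[
g=(z^2-r)^2-c_1c_2 .
\]
So the eigenvalues are symmetric about their mean. Since they are real and generically distinct, $r>\sqrt{c_1c_2}$ at a general real point. For $t=(s,1)$ with $s>0$ we have
\[
q_t=2s(z^2-r_s),\qquad r_s=r-\tfrac12(sc_1+c_2/s).
\]
The form $r_s$ is negative definite for small $s$. It takes a positive value when $s$ is the value of $\sqrt{c_2/c_1}$ at a general point.

Suppose that no $t$ is good, so that every $r_s$ is semidefinite. By continuity, $r_{s_0}=0$ for some $s_0>0$. Then
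\[
r_s=\tfrac12(s_0-s)\big(c_1-c_2/(ss_0)\big),
\]
which is indefinite for some $s>0$ unless $c_1$ and $c_2$ are proportional. So $c_2$ and $r$ are multiples of $c_1$. A linear substitution making $c_1=x^2+y^2$ gives alternative (b), with the skew-symmetric pencil $S_1$.
\end{proof}

Theorem \ref{thm:eight} follows from Lemmas \ref{lem:second}, \ref{lem:def} and \ref{lem:indef}. For part 1 of Theorem \ref{thm:orient}, a regular Laffey pair of order eight has $w_1=1$ by Lemma \ref{lem:laffeyor}. Conversely, if $w_1=1$, then $a$ is indefinite by Lemma \ref{lem:def}, and Lemma \ref{lem:indef} applies.

\subsection{A family of counterexamples which are not Laffey pairs}

\begin{example}\label{ex:new}
We use the same $2\times2$ blocks as \cite{lawrence},
\[
\alpha=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\beta=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
U=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
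\]
Let $(h_1,h_2,h_3,h_4)=(1,2,3,-1)$ and $H=\diag(h_j)\otimes I_2$. Put
\[
Z_0=\begin{pmatrix}0&\beta&\alpha&\alpha\\-\beta&0&\alpha&\alpha\\-\alpha&-\alpha&0&\alpha\\-\alpha&-\alpha&-\alpha&0\end{pmatrix},
\qquad K=(I+\varepsilon Z_0)H^{-1}(I-\varepsilon Z_0).
\]
For all sufficiently small $\varepsilon\ne0$, the pair $(H,K)$ is a regular real counterexample and is not a Laffey pair.
\end{example}

\begin{proof}
The characteristic polynomial is a square by Lemma \ref{lem:second}, with $J=I_4\otimes U$. We have $K=H^{-1}+\varepsilon K_1+O(\varepsilon^2)$, where the $(j,k)$ block of $K_1$ is $(h_k^{-1}-h_j^{-1})$ times that of $Z_0$.

A matrix commuting with $H$ and $K_1$ has the form $\diag(T_1,\dots,T_4)$. The blocks $\alpha$ force the $T_j$ to be equal and to commute with $\alpha$. The block $\beta$ then forces them to be scalar. So $H$ and $K_1$ generate $M_8(\C)$. This is an open condition, so for small $\varepsilon$ it holds for $H$ and $(K-H^{-1})/\varepsilon$, and hence for $H$ and $K$.

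At $\varepsilon=0$ the eigenvalues are $xh_j+y/h_j$. The four points $(h_j,1/h_j)$ lie on a hyperbola, so no three eigenvalues coincide on the circle. Where two of them, $\lambda$ and $\lambda'$, cross, we have $y\ne0$. Near such a point, first order perturbation theory reduces $L$, up to an error $O(\varepsilon^2)$, to
\[
\begin{pmatrix}\lambda I_2&\varepsilon cR\\ \varepsilon cR&\lambda'I_2\end{pmatrix},\qquad c\ne0,\quad R\in\{\alpha,\beta\}.
\]
The two eigenvalues of this matrix differ by at least $2|\varepsilon c|$, so the pair is regular.

The upper eigenplane of this matrix consists of the vectors $(u\cos\phi,\pm Ru\sin\phi)$, and $\phi$ moves from near $0$ to near $\pi/2$ through the crossing. Since $\det R=-1$, each crossing reverses the standard orientation of the coordinate planes. The point $(2,\frac12)$ lies inside the triangle formed by the other three points. So the largest eigenvalue meets exactly three crossings around the circle, and $w_4=-1$. Now apply Lemma \ref{lem:laffeyor}.
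\end{proof}

\section{Counterexamples with a prescribed curve}\label{sec:curve}

In this section we prove Theorem \ref{thm:sharp}. Let $C$ be the smooth complex curve $g=0$, and let $\pi:C\to\PP^1$ be the projection onto $(x:y)$.

\subsection{Definition of the counterexamples}

By the Helton--Vinnikov theorem \cite{hv}, there is a real symmetric pencil $L_0$ of order $n$ with $\det(zI-L_0)=g$. Letting $z$ act by $L_0$ identifies the trivial bundle of rank $n$ on $\PP^1$ with $\pi_*\Theta$, for a line bundle $\Theta$ on $C$. We will twist $\Theta$ by a flat bundle of rank two.

Let $\Sigma$ be the quotient of $C$ by complex conjugation. Since $\pi^{-1}(\PP^1(\R))=C(\R)$, we may also regard $\Sigma$ as the part of $C$ over the closed upper hemisphere. It is a connected orientable surface with $\lceil n/2\rceil$ boundary circles. For $i\le n/2$, the $i$th circle is traced once by $(x:y:\lambda_i)$ as $(x,y)$ runs round the unit circle. The curve $C$ has genus $\gamma=(n-1)(n-2)/2$, so $\Sigma$ has genus $(\gamma+1-\lceil n/2\rceil)/2\ge1$.

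The fundamental group of $\Sigma$ is free on two loops for each handle, together with all boundary loops but the last. Define a representation $\rho$ of this group in $O(2)$ as follows. Send the two loops of one handle to $\alpha$ and $\beta$, and the other handle loops to $I_2$. Send the $i$th boundary generator to a matrix of determinant $w_i$. When $n$ is even, the last boundary loop then has determinant $w_{n/2}$, since the product of the signs is $1$.

Pull the resulting flat real bundle back by the quotient map $C\to\Sigma$, and complexify. This gives a holomorphic bundle $F$ on $C$, with a symmetric form and a real structure. Put $V=\pi_*(\Theta\otimes F)$.

Over the preimage of a small disc in $\PP^1$, the bundle $F$ has a flat orthonormal frame. So $V$ is locally the trivial bundle with fibre $\C^n\otimes\C^2$, and $z$ acts by $L_0\otimes I_2$. The summands belonging to different components of the preimage are orthogonal for $u^Tv$, and a change of frame acts on each summand by a constant element of $O(2)$. The standard forms therefore glue to a non-degenerate symmetric form on $V$. This form is compatible with the real structure, and is positive definite on the real fibres.

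Split $V$ over $\R$ as a sum of line bundles. A summand of positive degree would have a non-zero real section with a zero. The value of the quadratic form on this section is a holomorphic function on $\PP^1$, so it would vanish identically. This contradicts positivity. Since $V$ is self-dual, all summands therefore have degree zero, and $V$ is trivial.

In an orthonormal basis of real global sections, $z$ acts by a real symmetric pencil $L=xH+yK$ with $\det(zI-L)=g^2$. Its $i$th eigenplane is the tensor product of a real line bundle with the flat bundle along the $i$th boundary circle. So its orientation sign is $w_i$.

A complex matrix commuting with $H$ and $K$ is an endomorphism of $\Theta\otimes F$, and hence a holomorphic section of $\operatorname{End}F$. Holomorphic sections of a flat unitary bundle on a compact Riemann surface are parallel. The section therefore commutes with $\alpha$ and $\beta$, and is scalar. Hence $H$ and $K$ generate $M_{2n}(\C)$. This proves part 1.

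\subsection{The least degree of a skew root}

We use the following facts from Beauville \cite[4.1--4.6]{beauville}. Let $C$ be a smooth plane curve of degree $n$ outside a certain proper algebraic subset, and let $\eta$ be a non-trivial line bundle on $C$ whose square is trivial.
\begin{itemize}
\item If $n$ is even, then $H^0(C,\eta(m))\ne0$ exactly when $m\ge n/2-1$.
\item If $n=2k+1$, then $\dim H^0(C,\eta(k-1))\le1$.
\end{itemize}
They are stated there for a general pair $(C,\eta)$ in each component of the moduli space. Each curve has only finitely many such $\eta$, so they hold for every $\eta$ on a general curve.

Let $(H,K)$ be any real counterexample with characteristic polynomial $g^2$. It is regular, so we may choose $N$ in Proposition \ref{prop:basis} with $m_1=\mu$. Then $N$ is a graded module of rank one over $\Lambda=\R[x,y,z]/(g)$, and it is free over $\R[x,y]$. As $C$ is smooth, it follows that
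\[
N\otimes\C=\bigoplus_mH^0(C,\eta(m))
\]
for a line bundle $\eta$. Both $G$ and the Euler form are unimodular, so multiplication $N\times N\to\Lambda$ identifies $N$ with $\operatorname{Hom}_\Lambda(N,\Lambda)$. Hence the square of $\eta$ is trivial. Since $m_1\ge1$, the bundle $\eta$ itself is not trivial.

For even $n$ we obtain $\mu=n/2-1$. For $n=2k+1$, the number $h$ in Lemma \ref{lem:parity} is $0$ or $1$. If $\sigma=-1$, then $h=1$ and $\mu=k-1$. If $\sigma=1$, then $h=0$ and $\mu=k$. This completes the proof of Theorem \ref{thm:sharp}.

\section{Quantisation of real counterexamples}\label{sec:quant}

Let $(H,K)$ be a real counterexample whose curve $C$ is irreducible. For a point $p=(x:y:z)$ of $C$ with $g_z(p)\ne0$, let $P(p)$ be the spectral projection of $L(x,y)$ for the eigenvalue $z$. This is a rational function on $C$.

\begin{lemma}\label{lem:angle}
For general $(p,p')\in C\times C$, the matrix $P(p)P(p')P(p)$ is not a multiple of $P(p)$.
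\end{lemma}

\begin{proof}
Since $C\times C$ is irreducible, we may suppose for a contradiction that it is always a multiple. Let $S$ be a skew root, with $S^2=-q(x,y,L)$. The form $q$ does not vanish identically on $C$, so
\[
J(p)=SP(p)/\sqrt{q(p)}
\]
is an algebraic function on $C$, defined up to sign. At a general real point it is a quarter turn of the eigenplane. Fix a branch near such a point.

For nearby real $p$ and $p'$, our supposition says that the orthogonal projection of one eigenplane onto the other is conformal. It is close to the identity, so it also preserves orientation. Hence
\begin{equation}\label{eq:J}
J(p)P(p')=P(p)J(p').
\end{equation}
Continue this identity in $p'$ around a loop in $C$. The left side is single-valued and non-zero, so $J(p')$ cannot change sign. Thus $J$ is rational, and \eqref{eq:J} holds on $C\times C$.

Now sum \eqref{eq:J} over the $n$ points $p$ above one general $(x:y)$ and the $n$ points $p'$ above another. We obtain $\sum J(p)=\sum J(p')$. This is a constant skew-symmetric matrix with square $-I$ which commutes with $H$ and $K$, a contradiction.
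\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Choose general real points $(x,y)$ and $(x',y')$. Let $L=\sum\lambda_iP_i$ and $L'=\sum\lambda_j'P_j'$ be the values of the pencil there. Each has $n$ distinct non-zero eigenvalues. By Lemma \ref{lem:angle}, no $P_iP_j'P_i$ is a multiple of $P_i$, and no $P_j'P_iP_j'$ is a multiple of $P_j'$. Put
\[
X=\begin{pmatrix}x&\varepsilon x\\ \varepsilon x&\tau x'\end{pmatrix},\qquad
Y=\begin{pmatrix}y&\varepsilon y\\ \varepsilon y&\tau y'\end{pmatrix},\qquad\text{so that}\qquad
X\otimes H+Y\otimes K=\begin{pmatrix}L&\varepsilon L\\ \varepsilon L&\tau L'\end{pmatrix}.
\]
For general $\tau$ and $\varepsilon=0$, there are $2n$ distinct double eigenvalues $\lambda_i$ and $\tau\lambda_j'$. By second order perturbation theory \cite[Chapter II]{kato}, their corrections of order $\varepsilon^2$ are the eigenvalues, on the respective eigenplanes, of
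\[
\sum_j\frac{\lambda_i^2\,P_iP_j'P_i}{\lambda_i-\tau\lambda_j'}\qquad\text{and}\qquad
\sum_i\frac{\lambda_i^2\,P_j'P_iP_j'}{\tau\lambda_j'-\lambda_i}.
\]
Each is a rational function of $\tau$ with distinct poles and non-scalar residues. So each is non-scalar for all but finitely many $\tau$. For such $\tau$ and small $\varepsilon\ne0$, all $4n$ eigenvalues are distinct. The discriminant is therefore a non-zero polynomial in the entries of $X$ and $Y$.
\end{proof}

\section{Final remarks on skew roots}

Lemma \ref{lem:double} is a linear instance of a mechanism present in every doubled pair. In order eight a linear skew root always exists, although it need not have Laffey's form. In higher orders the least degree generically grows like $n/2$.

Our results have some limits. They concern real symmetric pairs only, and above order eight we have assumed that $g$ is square-free. We do not claim that alternative (b) of Theorem \ref{thm:eight}, or the condition on the spectrum in Theorem \ref{thm:orient}, is indispensable. It would be interesting to know whether Theorem \ref{thm:root} holds when $g$ has repeated factors, in which case the skew-symmetric matrices commuting with $L$ need not commute with each other. It would also be interesting to remove the irreducibility of $g$ from Theorem \ref{thm:quant}.

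\end{document}
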